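# A Regret Lower Bound for Deep Reward Modeling at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo, Ge, Han and Shen (2025) bound the regret of a reward model fitted by maximum likelihood over ReLU networks of fixed width. For $N$ comparisons, $\beta$-smooth rewards in dimension $d$ and margin parameter $\alpha$, their rate is $N^{-\beta/((3-2\alpha)(d+2\beta))}$. We determine how far this guarantee can be improved. With two actions and $d\ge2$, the worst-case regret of their architecture is $N^{-2\beta/((2-\alpha)(d+2\beta))}$ up to logarithmic factors, which is polynomially slower than the minimax rate. Our main result is that tuning the depth does not help. For width $W$ and any sufficiently large weight bound, the same lower bound holds for every depth and every maximizer of the likelihood, with $d$ replaced by $d-W^{-2}$. The proof rests on a rigidity theorem, uniform in the depth, for networks that have nearly the largest possible number of linear pieces.

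## 1 Introduction

In reinforcement learning from human feedback, a reward model is usually fitted to pairwise comparisons by maximum likelihood and then used to choose actions (Christiano et al., 2017). Luo et al. (2025) analyze this procedure for deep ReLU networks and Hölder rewards. They show that clear preferences, described by a margin-type condition, lead to faster decay of the regret. Their architecture has a fixed width, and its depth grows with the sample size.

Their argument first bounds the $L^2$ error of the fitted reward and then converts it into regret. The conversion is tight only when the error is concentrated on states where the actions are nearly tied. One might therefore expect the estimator to do much better than any such argument shows. The same question arises in classification. There, networks trained with the hinge loss attain the minimax rate up to logarithms, and Zhang et al. (2025) remark that the logistic loss may be suboptimal.

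A minimax lower bound cannot settle this question, because it applies equally to the optimal method. Approximation lower bounds do not settle it either, since good policies can be represented by much smaller networks than good rewards. One must show that the likelihood prefers a network with a poor policy even when the class contains a network with a perfect one. Our contributions are as follows.

- **A Lower Bound at Every Depth.** We bound the worst-case regret from below as a function of the depth and the sample size. An upper bound matches it up to logarithmic factors and a change of $W^{-2}$ in the dimension. The trained network thus suffers essentially the full loss in the conversion from $L^2$ error to regret.

- **The Exact Exponent of the Prescribed Architecture.** For the width and depth of Luo et al., the two exponents coincide. The resulting exponent is more than twice theirs, and it is below the minimax exponent for every $\alpha\in(0,1)$.

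- **Rigidity of Extremal Networks.** Suppose a network approximates, on a strip, a suitable zigzag with as many pieces as its architecture allows. We prove that it is then affine along most lines perpendicular to the strip, even far outside it. The required relative accuracy does not depend on the depth.

Section 2 describes the model and the benchmark rate. Section 3 states the results. Sections 4 and 5 discuss related work and remaining questions. The proofs are in the Appendix.

## 2 Pairwise Comparison, Margin-type Condition and Benchmark Rate

We work with two actions, which suffices to limit any guarantee stated for general action sets. Every observation compares the same pair, so data coverage is automatic. Under the usual normalization, a reward has the form $r(s,a_1)=f(s)=-r(s,a_0)$.

The data are $N$ independent pairs $(s^i,y^i)$. The state has law $\rho$ on $[0,1]^d$, where $d\ge2$, and the outcome $y\in\{-1,1\}$ satisfies
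$$\mathbb P(y=1\mid s)=p(f^*(s)).$$
Here $p(v)=1/(1+e^{-2v})$ in the Bradley–Terry model and $p(v)=\Phi(2v)$ in the Thurstonian model. All results hold for both. The policy $\pi_f$ chooses $a_1$ when $f\ge0$, and its regret is
$$\mathcal E(f)=2\int|f^*|\,\mathbf 1\{\pi_f\ne\pi_{f^*}\}\,d\rho .$$

**Assumption 2.1 (Margin).** For some $\alpha\in(0,1)$ and $\gamma=\alpha/(1-\alpha)$, we have $\rho\{p(|f^*|)-1/2\le t\}\le c_gt^\gamma$ for all $t>0$.

**Assumption 2.2 (Smoothness).** The law $\rho$ is absolutely continuous, $|f^*|\le1$, and $f^*$ lies in the Hölder ball $\mathcal H^\beta([0,1]^d,c_{\mathcal H})$.

These are the assumptions of Luo et al., with the reward range set to one. Let $\mathcal P_\alpha$ be the set of distributions satisfying them. The constants $c_g$ and $c_{\mathcal H}$ are fixed and exceed a threshold depending only on $\alpha,\beta,d$.

Fix a width $W\ge2d+60$ and a finite weight bound $B\ge1$. Let $\mathcal F_D$ consist of the ReLU networks with $D$ hidden layers of width at most $W$, parameters in $[-B,B]$, and $|f|\le1$ on $[0,1]^d$. We study
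$$\hat f\in\operatorname*{arg\,max}_{f\in\mathcal F_D}\sum_{i=1}^N\log p\big(y^if(s^i)\big),\qquad \mathcal R_{N,D}=\sup_{\mathcal P_\alpha}\mathbb E\,\mathcal E(\hat f).$$
Our bounds hold for every measurable choice of maximizer.

Luo et al. take $W=114(\lfloor\beta\rfloor+1)^2d^{\lfloor\beta\rfloor+1}$, which meets our width condition, and $D\asymp N^{d/(2d+4\beta)}\log N$. Their definition of the class leaves the weights unrestricted, while their covering argument sets $B=1$. We therefore state the range of $B$ in each result.

### 2.1 Three Exponents

The regret is within constant factors of the excess misclassification risk for predicting $y$. Audibert and Tsybakov (2007, Theorem 4.2) construct a classifier with excess risk $O(N^{-(1+\gamma)/(2+\gamma+\varrho)})$ whenever the margin exponent is $\gamma$ and the regression functions have sup-norm entropy $O(\varepsilon^{-\varrho})$. Taking $\varrho=d/\beta$ shows that regret $O(N^{-e^*})$ is attainable on $\mathcal P_\alpha$, where
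$$e^*=\frac{\beta}{(2-\alpha)\beta+(1-\alpha)d}.$$
This is the minimax exponent for Hölder classification (their Theorem 4.1). We compare it with
$$e(d)=\frac{2\beta}{(2-\alpha)(d+2\beta)} .$$

**Theorem 2.3 (Informal).** For $B\ge4W^2$, the best regret exponent that maximum likelihood can reach by any choice of depth lies between $e(d)$ and $e(d-W^{-2})$.

For the width of Luo et al., $W^{-2}<2\cdot10^{-5}$. With $d=10$ and $\beta=1$, the exponents are as follows.

| | $\alpha=0.5$ | $\alpha=0.9$ | $\alpha\to1$ |
|---|---|---|---|
| Guarantee of Luo et al. | 0.042 | 0.069 | 0.083 |
| Maximum likelihood at its best depth | 0.111 | 0.152 | 0.167 |
| Minimax | 0.154 | 0.476 | 1 |

As preferences become clearer, the minimax exponent ceases to depend on the dimension. The exponent of maximum likelihood does not.

## 3 Learning Limits of Deep Reward Modeling

Write $d_W=d-W^{-2}$, and let $\|\cdot\|$ be the norm of $L^2(\rho)$. Constants may depend on $\alpha,\beta,d,W,B,c_g,c_{\mathcal H}$, but never on $N$ or $D$.

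We begin with an upper bound. Its ingredients are known, and we prove it so that both bounds refer to the same network class.

**Proposition 3.1 (Upper Bound).** For $B\ge1$, $D\ge1$ and $N\ge2$,
$$\mathcal R_{N,D}\le C\left\{\Big(\frac{\log 2D}{D}\Big)^{4\beta/d}+\frac{D^2\log N}{N}\right\}^{1/(2-\alpha)} .$$

The stochastic term is attained when all the noise that a network can fit lies on nearly tied states.

**Proposition 3.2 (Stochastic Lower Bound).** For $B\ge1$, $N\ge N_0$ and $D\ge\log^2N$,
$$\mathcal R_{N,D}\ge c\min\Big\{1,\frac{D^2}{N\log^2N}\Big\}^{1/(2-\alpha)} .$$

This leaves open whether a shallower network can be optimal. Excluding that possibility is the main task.

### 3.1 Rigidity Within the Network Class

Put $q=W+1$. Along a line, a network of depth $D$ has at most $q^D$ linear pieces. In Lemma C.1 we construct a zigzag $Z:[0,1]\to[0,1]$, computed by $W$ neurons, with $q$ affine branches that each map onto $[0,1]$. Its iterate $Z^D$ attains the bound $q^D$. We call the $q^l$ intervals of linearity of $Z^l$ the *laps* of level $l$.

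Fix $\epsilon\in(0,1/8]$. A lap $I$ of level $D$ has four *test points* $x_{I,j}\in I$, defined by
$$Z^D(x_{I,j})=\tfrac12+j\epsilon,\qquad j\in\{\pm1,\pm2\}.$$
Given a function $G(x,z)$ and a number $\delta>0$, we say that $(I,z)$ is *matched* if $|G(x_{I,j},z)-Z^D(x_{I,j})|\le\delta\epsilon$ at all four points.

**Theorem 3.3 (Rigidity).** There is $\delta=\delta(W)\in(0,1)$ with the following property, for all $D\ge1$ and $\epsilon\in(0,1/8]$. Let $G$ be a ReLU network on $\mathbb R^2$ of width $W$ and depth $D$, with arbitrary weights. Suppose that, for a uniformly chosen lap $I$ of level $D$ and an independent uniform $z\in[0,1/3]$, the pair $(I,z)$ is unmatched with probability at most $\delta^2$. Then, for at least nine tenths of the laps $I$, the function $G(x,\cdot)$ is affine on all of $[0,1]$ whenever $x\in I$ and $Z^D(x)\in[1/4,3/4]$.

Although $Z^D$ is far from smooth, a smooth reward can force a network to approximate it. We sample on the order of $D^2$ well-separated test points and interpolate the values of $Z^D$ there by a Hölder function. The class $\mathcal F_D$ is too small to fit this sample without fitting most of the test points. By Theorem 3.3, a network that fits it cannot also follow a sign pattern $+,-,+$ elsewhere in the cube.

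**Proposition 3.4 (Good Reward Fits Have Large Regret).** Let $B\ge4W^2$. There are a constant $c_0>0$ and numbers $\epsilon_D\asymp D^{-2\beta/d_W}$ such that, for every $D\ge1$ and $\kappa\in(0,1)$, some distribution in $\mathcal P_\alpha$ has the following properties.

1. Some $f\in\mathcal F_D$ satisfies $\|f-f^*\|^2\le\kappa\epsilon_D^2$.
2. Every $f\in\mathcal F_D$ with $\|f-f^*\|^2\le c_0\epsilon_D^2$ satisfies $\mathcal E(f)\ge\frac\kappa6\,\epsilon_D^{2/(2-\alpha)}$.
3. Some $f\in\mathcal F_D$ has zero regret.

This statement involves no data. It applies to any estimator in $\mathcal F_D$ whose squared error is within a constant factor of the best in the class.

**Theorem 3.5 (Lower Bound at Every Depth).** For $B\ge4W^2$, $N\ge N_0$ and every $D\ge1$,
$$\mathcal R_{N,D}\ge\frac{c}{\log^3N}\min\Big\{1,\;D^{-4\beta/d_W}+\frac{D^2}{N}\Big\}^{1/(2-\alpha)} .$$

**Corollary 3.6.**

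1. If $B\ge1$ and $D\asymp N^{d/(2d+4\beta)}\log N$, then $\mathcal R_{N,D}$ equals $N^{-e(d)}$ up to logarithmic factors. Moreover $e(d)<e^*$.
2. If $B\ge4W^2$ and $N\ge N_0$, then $\inf_D\mathcal R_{N,D}\ge cN^{-e(d_W)}/\log^3N$. Moreover $e(d_W)<e^*$ whenever $\alpha\ge W^{-2}$.

The depth recommended by Luo et al. is therefore essentially the best one for maximum likelihood, even for a user who knows $\alpha$.

## 4 Related Works

**Reward Modeling.** Zhu et al. (2023) show that the policy induced by a linear maximum likelihood reward can fail under poor coverage. Coverage plays no role in our examples. Pukdee et al. (2026) bound the accuracy of preference learning in terms of margin and connectivity, and Luo et al. (2025) give the nonparametric guarantee studied here.

**Margin Conditions and Surrogate Losses.** The benchmark rate and the conversion from $L^2$ error used in Proposition 3.1 appear in Audibert and Tsybakov (2007). Kim et al. (2021) and Zhang et al. (2025) obtain fast rates with the hinge loss. For the logistic loss, Ko et al. (2023) and Zhang et al. (2024) prove upper bounds, together with lower bounds that apply to all estimators. Empirical risk minimization can be suboptimal over very large classes (Birgé and Massart, 1993). In our setting, by contrast, it attains the usual $L^2$ rate up to logarithms. The preprint arXiv:2612.09358 exhibits a least squares network that is inconsistent in sup norm because of a spike between design points. Our bounds concern the integrated regret and hold for all maximizers.

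**Linear Pieces and Network Capacity.** Telgarsky (2015) used iterated zigzags and piece counting to separate depths. Chen (2016) and Serra et al. (2018) showed that the count $q^D$ is attained, and our zigzag modifies their constructions. Phuong and Lampert (2020) and Rolnick and Kording (2020) identify networks from exact knowledge of the function they compute. Theorem 3.3 instead tolerates a constant fraction of arbitrary errors at any depth. Appendix B uses bit extraction (Siegelmann and Sontag, 1995; Bartlett et al., 1998) and follows the approximation method of Yarotsky and Zhevnerchuk (2020).

## 5 Conclusion

For deep networks of fixed width, maximum likelihood obtains only part of the benefit of clear preferences. A large network can spend its capacity on noise at nearly tied states. A small one can be made to spend it on details of the reward that affect no decision. Between them, these two effects cover every depth.

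Several questions remain. The loss of $W^{-2}$ in the dimension arises because the branches of our zigzag have slightly unequal lengths, and we do not know whether it can be removed. For $B<4W^2$ we determine the exponent of the prescribed architecture, but not that of polynomially shallower ones. Our examples use highly concentrated densities, as Assumption 2.2 permits, and they concern global maximizers at a depth chosen before seeing the data. Bounded densities, growing width, data-driven depth and gradient-based training are not covered.

# Appendix

## A Technical Notations and Standard Bounds

Write $\sigma(u)=\max(u,0)$ and $s=(x,z,s')$, where $s'\in[0,1]^{d-2}$. For a vector $v$, let $\operatorname{osc}v=\max_iv_i-\min_iv_i$. The Hölder ball consists of the functions whose derivatives up to order $\lfloor\beta\rfloor$ are bounded by $c_{\mathcal H}$, with the top derivatives $(\beta-\lfloor\beta\rfloor)$-Hölder with constant $c_{\mathcal H}$.

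Since $p(v)-1/2\asymp v$ on $[0,1]$, Assumption 2.1 is equivalent, up to the constant, to $\rho\{|f^*|\le u\}\le Cu^\gamma$. We often use the identity $(1+\gamma)/(2+\gamma)=1/(2-\alpha)$.

A member of $\mathcal F_D$ has $O(D)$ parameters and is $C^D$-Lipschitz in both its parameters and its input. Hence, for $\xi\in(0,1)$, the class has a sup-norm $\xi$-net $\mathcal N_\xi\subset\mathcal F_D$ with
$$\log|\mathcal N_\xi|\le CD\big(D+\log(1/\xi)\big).\tag{1}$$

**Lemma A.1.** For $N\ge2$,
$$\mathbb E\|\hat f-f^*\|^2\le C\inf_{f\in\mathcal F_D}\|f-f^*\|^2+CD^2(\log N)/N.$$

*Proof.* Let $e_f=\log p(yf^*(s))-\log p(yf(s))$, and let $\mathbb E_N$ denote the sample mean. Then $|e_f-e_{f'}|\le C|f-f'|$. The mean $\mathbb Ee_f$ is an average of Kullback–Leibler divergences between Bernoulli laws with parameters bounded away from 0 and 1. So $\mathbb Ee_f\asymp\|f-f^*\|^2$, and $\mathbb Ee_f^2\le C\,\mathbb Ee_f$.

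Apply Bernstein's inequality on $\mathcal N_{1/N}$. With probability at least $1-e^{-u}$, every $f\in\mathcal F_D$ satisfies
$$|\mathbb E_Ne_f-\mathbb Ee_f|\le\tfrac12\mathbb Ee_f+C(D^2\log N+u)/N.$$
Combine this with $\mathbb E_Ne_{\hat f}\le\mathbb E_Ne_f$ and integrate over $u$. ∎

Both lower bounds use fixed smooth functions $\chi_0,\chi_1:[0,1]\to[-1,1]$ with these properties:

- $\chi_0=1$ and $\chi_1=0$ on $[0,0.4]$, and $\chi_0=0$ on $[0.45,1]$;
- $\chi_1=1$ near $1/2$ and near $1$, and $\chi_1=-1$ near $3/4$.

The *$\xi$-smoothing* of a law $\rho_0$ is the law of $(1-\xi)s+\xi U$, where $s\sim\rho_0$ and $U$ is independent and uniform on the cube. It is absolutely continuous.

## B Proofs of Propositions 3.1 and 3.2

We describe networks as programs with at most $d+20$ real registers. An instruction overwrites one register with an affine function of the registers, or with the positive part of such a function.

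Store a register $r$ as the pair $(\sigma(r),\sigma(-r))$. An instruction with coefficients bounded by $2^b$ then takes $O(b+1)$ layers with parameters in $[-1,1]$: compute $2^{-b}$ times the result and double it $b$ times, using one spare register. The width is at most $2d+42\le W$. Clipping to $[-1,1]$ takes $O(1)$ layers, and identity layers can always be added.

We need two subroutines.

*Integer part.* Let $u\in[0,2^k)$ have fractional part at most $1-\xi$. For $j=k-1,\dots,0$, compute the bit
$$\sigma\big((u-2^j)/\xi+1\big)-\sigma\big((u-2^j)/\xi\big)$$
and subtract $2^j$ times this bit from $u$. This gives the integer and fractional parts exactly, in $O(k^2+k\log(1/\xi))$ layers.

*Product.* Numbers in $[-1,1]$ can be multiplied to accuracy $2^{-b}$ in $O(b)$ layers. This follows from polarization and the expansion $u^2=u-\sum_{k\ge1}4^{-k}T^k(u)$ on $[0,1]$, where $T$ is the tent map (Yarotsky, 2017).

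**Lemma B.1 (Table).** Let $M,b\ge1$ and $v_0,\dots,v_M\in[-1,1]$. A program with ten registers and $O(b\sqrt M)$ layers maps each integer $n\in[0,M]$ to within $2^{-b}$ of $v_n$.

*Proof.* Rescale the entries to $[0,1]$ and round them to $b+1$ bits. Arrange them in an $L\times L$ array, where $L\asymp\sqrt M$ is a power of two. Recover the row $i$ and column $j$ of $n$ with the integer part routine.

Encode the bits $e_1,e_2,\dots$ of row $i'$ as $w_{i'}=\sum_k2e_k4^{-k}$. With a decrementing counter, $O(L)$ layers compute
$$w=\sum_{i'}w_{i'}\,\sigma(1-|i-i'|)=w_i .$$
The leading bit of $w$ is $e=\sigma(4w-1)-\sigma(4w-2)$, and the update $w\leftarrow4w-2e$ removes it. Decode the entries of the row in turn. After decoding the entry $v\in[0,1]$ in column $j'$, add $\sigma(v-|j-j'|)$ to the output. Only column $j$ contributes, and the total cost is $O(bL)$ layers. ∎

### B.1 Proof of Proposition 3.1

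Fix an integer $L\ge2$ and put $\xi=L^{-2\beta}$. By averaging, there is a shift $a\in[0,1)^d$ such that, outside a set of $\rho$-measure $d\xi$, every coordinate of $Ls+a$ has fractional part at most $1-\xi$.

Outside that set, compute $k=\lfloor Ls+a\rfloor\in\{0,\dots,L\}^d$ and $s-k/L\in[-1/L,1/L]^d$. Look up the Taylor coefficients of $f^*$ at $k/L$ one at a time, evaluate the Taylor polynomial with $b\asymp\log L$, and clip. The squared error is $O(L^{-2\beta})$ and the depth is $O(L^{d/2}\log L)$. Therefore
$$\inf_{f\in\mathcal F_D}\|f-f^*\|^2\le C\big(\log(2D)/D\big)^{4\beta/d},$$
where bounded $D$ is covered by $f=0$.

Wherever $\pi_f\ne\pi_{f^*}$, we have $|f^*|\le|f-f^*|$. Splitting at $|f^*|=u$ gives
$$\mathcal E(f)\le Cu^{1+\gamma}+2\|f-f^*\|^2/u .$$
Optimizing over $u$ yields $\mathcal E(f)\le C\|f-f^*\|^{2/(2-\alpha)}$. Lemma A.1 and Jensen's inequality finish the proof. ∎

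### B.2 Proof of Proposition 3.2

For a small constant $c_1$, put
$$M=\lfloor c_1\min\{N,D^2/\log^2N\}\rfloor,\qquad t^{2+\gamma}=2M/N,\qquad \mu=t^\gamma/(2M).$$
Then $M\ge1$ for $N\ge N_0$, and $t\le1/8$ and $N\mu=t^{-2}$. Let $\rho_0$ give mass $\mu$ to each point $s_k=(k/M,1,0)$, $1\le k\le M$, and the remaining mass to $s_0=0$. Take $f^*=\chi_0(z)/4+t\chi_1(z)$.

The $\xi$-smoothing $\rho$ of $\rho_0$ is supported on $M+1$ cubes. For small $\xi$ these cubes are disjoint, $f^*$ is constant on each, and every $f\in\mathcal F_D$ varies by at most $N^{-3}$ on each. The distribution lies in $\mathcal P_\alpha$, because $f^*=t$ on mass $t^\gamma/2$ and $f^*=1/4$ on the rest. By Lemma B.1 with input $Mx$, the class $\mathcal F_D$ reproduces any values in $[-1,1]$ at $s_0,\dots,s_M$ to within $N^{-3}$.

We claim that $\hat f<0$ throughout any cube $k$ whose label counts satisfy $N_->N_+$. The function
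$$\ell(v)=N_+\log p(v)+N_-\log p(-v)$$
is concave, with $\ell'(0)\le-c$ and $|\ell''|\le CN$ on $[-1,1]$. So some $v'\in[-1,0)$ satisfies $\ell(v')\ge\sup_{v\ge0}\ell(v)+c'/N$. Suppose $\hat f\ge0$ somewhere in the cube. Take a network that approximates $v'$ at $s_k$ and $\hat f(s_j)$ at every other $s_j$. Its log-likelihood exceeds that of $\hat f$ by at least $c'/N-O(N^{-2})>0$, a contradiction.

Fix $k\ge1$. If the labels in cube $k$ were fair coins, the event $N_->N_+$ would have probability at least
$$\tfrac12\mathbb P(N_++N_-\text{ is odd})=\tfrac14\big(1-(1-2\mu)^N\big)\ge\tfrac15 .$$
The likelihood ratio of that law to the true law has second moment $(1+O(\mu t^2))^N=O(1)$. By Cauchy–Schwarz, the event has probability at least $c$ under the true law. Hence
$$\mathbb E\,\mathcal E(\hat f)\ge c\,tM\mu\asymp(M/N)^{1/(2-\alpha)} .$$
∎

## C Construction of the Zigzag

Given positive numbers $m_0,\dots,m_W$ with $\sum_k1/m_k=1$, put
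$$\theta_i=\sum_{k<i}1/m_k\quad(0\le i\le q),\qquad K_i=m_{i-1}+m_i\quad(1\le i\le W).$$
Let $Z(0)=0$, and let $Z$ have slope $(-1)^km_k$ on $[\theta_k,\theta_{k+1}]$. Its slope jumps by $(-1)^iK_i$ at $\theta_i$.

Adjacent laps of the same level have length ratio $m_i/m_{i'}$ for some $i,i'$ with $|i-i'|=1$. This is clear when they have the same parent. Otherwise they occupy equal fractions of adjacent parents, and the claim follows by induction.

Consider a constant plus a linear combination of $W$ ReLUs with distinct breakpoints. Its consecutive slopes $a_0,\dots,a_W$ satisfy
$$a_0+\sum_{i\in S}(a_i-a_{i-1})=0,\tag{2}$$
where $S\subset\{1,\dots,W\}$ indexes the ReLUs that are active on the left. Conversely, any continuous piecewise linear function whose slopes satisfy (2) has such a representation. The coefficients in (2) have odd sum, so equal values of the $m_k$ are impossible.

**Lemma C.1.** The $m_k$ can be chosen so that $\max_km_k/\min_km_k\le1+4/W$ and the following hold.

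- **(Z1)** The slopes of $Z$ satisfy (2) for some $S$.
- **(Z2)** If the slopes of $Z^l$ on $q$ consecutive laps satisfy (2) for some $S$, then these laps form one lap of level $l-1$.
- **(Z3)** The maps $i\mapsto K_i\theta_i$ and $i\mapsto K_i(1-\theta_i)$ are injective on $\{1,\dots,W\}$.

*Proof.* Writing $1-\theta_i=\sum_{k\ge i}1/m_k$, all the conditions are homogeneous in $m$, so we may normalize at the end.

Let $J=\lfloor W/3\rfloor$, and let $S$ be the union of the pairs $\{W-3r-1,W-3r\}$ for $0\le r<J$. Then (2) reads
$$m_0+\sum_{r<J}(-1)^{W-3r}(m_{W-3r}-m_{W-3r-2})=0 .$$
This equation has $J+1$ coefficients equal to $1$ and $J$ equal to $-1$. One solution takes $m_k=1+1/J$ at the negative coefficients and $m_k=1$ elsewhere, and $1/J<4/W$. Perturb it within the hyperplane so that $m_0,\dots,m_{W-1}$ are algebraically independent over $\mathbb Q$. Then $m_1,\dots,m_W$ are also algebraically independent. This gives (Z1).

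For (Z2), suppose the laps straddle the common endpoint of two parents, with $n\ge1$ laps on one side and $n'\ge1$ on the other, so that $n+n'=q$. Assume $Z^{l-1}=0$ at this endpoint. The other case is symmetric, with $m_0$ and $m_W$ exchanged. Relation (2) becomes
$$m_{i'}L(m_0,\dots,m_{n-1})+m_iL'(m_0,\dots,m_{n'-1})=0,\qquad|i-i'|=1,$$
where $L$ and $L'$ are integer linear forms whose coefficients together have odd sum.

If $W\notin\{i,i'\}$, this is a polynomial identity, and setting all variables to 1 contradicts the odd sum. Otherwise we may take $i=W$. Now $m_W$ is a linear form involving at least two of $m_0,\dots,m_{W-1}$. Unique factorization makes $L'$ a nonzero multiple of $m_{W-1}$ and $L$ a nonzero multiple of this form. So $n'=W$ and $n\ge2$, which contradicts $n+n'=q$.

For (Z3), let $i<i'$. As a rational function of $m_0,\dots,m_{W-1}$, the product $K_{i'}\theta_{i'}$ has a pole along $m_{i'-1}=0$, while $K_i\theta_i$ does not. Their values therefore differ. The second map is treated in the same way, using $m_1,\dots,m_W$. ∎

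We record three consequences.

- Adjacent laps have lengths within a factor of 2, and $\min_km_k\ge\sqrt q$.
- The representation given by (Z1) has coefficients $K_i\le3W$ and constant term at most $3W^2$ in absolute value. So $Z^D(x)-1/4$ belongs to $\mathcal F_D$ when $B\ge4W^2$.
- The $m_k$ have harmonic mean $q$. By Kantorovich's inequality, their arithmetic mean $\bar m$ is at most $q(1+4/W^2)$. Since $\log q>4$,
$$q\ge\bar m^{\,1-W^{-2}}.\tag{3}$$

## D Proof of Theorem 3.3

In this appendix, constants depend only on $W$. We take $\delta$ sufficiently small and put $\zeta=\sqrt\delta$.

Call a height $z\in[0,1/3]$ *good* if at most $\delta q^D$ laps are unmatched there. By Markov's inequality, a uniform height is good with probability at least $1-\delta$. Steps 1 to 4 concern the horizontal segment at one fixed good height.

Let $u^l_1,\dots,u^l_W$ be the pre-activations in layer $l$. The *piece* of level 0 is $[0,1]$. The pieces of level $l$ are obtained by cutting each piece of level $l-1$ at the interior points where some $u^l_i$ changes sign. By induction, $u^l$ is affine on each piece of level $l-1$, so such a piece has at most $q$ children. If it has exactly $q$, its cut points correspond bijectively to the neurons of layer $l$. In total there are at most $q^D-1$ cut points, and $G$ is affine between them.

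### Step 1: Most pieces of level $D$ are close to laps

The *core* of a lap $I$ is the closed interval between $x_{I,-1}$ and $x_{I,1}$. A *gap* is the open interval between two consecutive cores.

If two adjacent laps are matched, their outer test points show that $G$ both increases and decreases in the gap between their cores. That gap therefore contains a cut point. Mark one cut point in each such gap. At most $2\delta q^D$ cut points remain unmarked.

Call $I$ *clean* if $I$ and its neighbors are matched and contain no unmarked cut point. All but $O(\delta q^D)$ laps are clean. For a clean lap, the core lies in a single piece, which we also call clean. This piece ends at the two adjacent marked points, or at 0 or 1. The neighboring pieces contain the neighboring cores.

On each of these pieces, $G$ is a line that agrees with the corresponding branch of $Z^D$ to within $\delta\epsilon$ at two points of distance $\asymp\epsilon|I|$. It therefore agrees with the extended branch to within $O(\delta)$ on $I$ and its neighbors. Intersecting consecutive lines shows that the endpoints of the clean piece are within $O(\delta|I|)$ of those of $I$. On the clean piece,
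$$G=Z^D+O(\delta),\qquad|\partial_xG|=(1+O(\delta))/|I|.\tag{4}$$

### Step 2: A chain of evenly divided pieces

Add a formal layer $u^{D+1}_i=G-\theta_i$, which defines pieces of level $D+1$. Complete the tree of pieces to a full $q$-ary tree by adding empty pieces. Let $\nu$ be the probability measure that spreads mass $q^{-D-1}$ uniformly over each lap of level $D+1$. For a leaf $L$, put
$$X(L)=|q^{D+1}\nu(L)-1|+\mathbf 1\{\text{the parent of }L\text{ is not clean}\}.$$

By Step 1, children of clean pieces have $X=O(\delta)$. They make up a fraction $1-O(\delta)$ of the leaves, and hence carry $\nu$-mass $1-O(\delta)$. So the average of $X$ over all leaves is $O(\delta)$.

Starting from $P_0=[0,1]$, repeatedly pass to the child whose leaves have the smallest average of $X$. This gives a chain $P_0\supset\dots\supset P_D$ along which the average stays $O(\delta)$. Descending three further levels multiplies the average by at most $q^3$. Thus every piece $R$ of level $k$ that lies at most three levels below a member of the chain satisfies
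$$|q^k\nu(R)-1|\le C_0\delta .\tag{5}$$
In particular, these pieces are nonempty. For the same reason, all children of $P_{D-1}$ are clean. Put $P_{-1}=P_0$.

Say that a piece of level $l$ *follows* a lap $I$ of level $l$ with error $e\le1$ if their corresponding endpoints differ by at most $eq^{-l}$ in the coordinate $x\mapsto\nu[0,x]$. Each refinement of a lap divides its mass by $q$ and its length by at least $\sqrt q$, and $\nu$ is uniform on laps of level $D+1$. So the endpoints then differ by $O(\sqrt e\,|I|)$ in the coordinate $x$.

### Step 3: Every layer is close to $Z$

We prove two statements by downward induction on $l=D+1,\dots,1$.

- **(a)** $P_{l-1}$ follows a lap with error $2C_0\delta$.
- **(b)** The neurons of layer $l$ can be numbered, and numbers $\lambda^l_i\ne0$ chosen, so that $v^l_i=\theta_i+u^l_i/\lambda^l_i$ satisfies $|v^l_i-Z^{l-1}|\le C_1\zeta$ on $P_{l-2}$.

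For $l=D+1$, take $v^{D+1}_i=G$. Both statements follow from Step 1 when $C_0$ and $C_1$ are large enough.

Assume them for $l+1$. By (a) and (5), the pieces of levels $l$ and $l+1$ inside $P_{l-2}$ follow consecutive laps with error $O(\delta)$.

*Proof of (a).* On $P_{l-1}$, the function $v^{l+1}_1$ is a constant plus a combination of $W$ ReLUs, so its slopes satisfy (2) for some $S$. By (b), these slopes are $1+O(\zeta)$ times the slopes of $Z^l$ on $q$ consecutive laps. Up to a common factor, the latter range over a finite set of vectors that does not depend on $l$. For small $\zeta$ they must therefore satisfy (2) exactly. By (Z2), the $q$ laps form one lap. By (5), $P_{l-1}$ follows it with error at most $(2+W)C_0\delta/q\le2C_0\delta$.

*Comparison of siblings.* Every piece $Q\subset P_{l-2}$ of level $l-1$ now follows a lap with error $O(\delta)$. Let $w=w_Q$ be the affine function that equals $Z^{l-1}$ on that lap. The cut points of $Q$ lie at $w=\theta_k+O(\zeta)$. Hence, on $Q$,
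$$u^l_i=\lambda_{i,Q}\big(w-\theta_{k_Q(i)}+O(\zeta)\big),\tag{6}$$
where $k_Q$ is a permutation, $\lambda_{i,Q}\ne0$, and the error term is constant on $Q$.

At the common endpoint of adjacent pieces $Q$ and $Q'$, both $w_Q$ and $w_{Q'}$ equal $w_0+O(\zeta)$ for some $w_0\in\{0,1\}$. Continuity of $u^l_i$ gives
$$\frac{\lambda_{i,Q'}}{\lambda_{i,Q}}=\frac{w_0-\theta_{k_Q(i)}}{w_0-\theta_{k_{Q'}(i)}}+O(\zeta).\tag{7}$$
The constants in (6) and (7) do not involve $C_1$.

Number the neurons so that $k_{P_{l-1}}$ is the identity, and set $\lambda^l_i=\lambda_{i,P_{l-1}}$. By (7), $v^l=O(1)$ on $P_{l-2}$.

*The weights of the next layer.* Let $\varsigma_i$ be the sign of $\lambda^l_i$. On the whole plane we have $v^{l+1}=F^l(v^l)$, where
$$F^l_j(v)=b_j+\sum_iH_{ji}\,\sigma\big(\varsigma_i(v_i-\theta_i)\big).$$
On $P_{l-1}$, each $v^l_i$ equals $w$ plus a constant of size $O(\zeta)$, and each $v^{l+1}_j$ is within $O(\zeta)$ of $Z^l$. Comparing first the jumps in slope and then the values gives
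$$H_{ji}=(-1)^iK_i+O(\zeta),\qquad b_j=b_1+O(\zeta),\qquad F^l_j(w\mathbf 1)=Z(w)+O(\zeta)\ \text{ for }w\in[0,1].\tag{8}$$

*Proof of (b).* By (8), $v^{l+1}_j=v^{l+1}_1+O(\zeta)$ throughout $P_{l-2}$. Let $R$ be the child of $Q$ that corresponds to $w\in[\theta_k,\theta_{k+1}]$. For each $j$, we have $v^{l+1}_j=\theta_j$ at one cut point of $R$. So the affine function $v^{l+1}_1$ takes the values $\theta_1,\dots,\theta_W$ at these cut points, in some order and up to $O(\zeta)$.

The outermost cut points of $R$ are $(\theta_W-\theta_1)/m_k+O(\zeta)$ apart in the coordinate $w$. Thus the slope of $v^{l+1}_1$ on $R$ has absolute value $m_k+O(\zeta)$. These slopes alternate in sign, because $v^{l+1}_1-\theta_1$ changes sign inside each child of $Q$. The jump in slope at the zero of $u^l_i$ therefore satisfies
$$|H_{1i}|\,|\lambda_{i,Q}/\lambda^l_i|=K_{k_Q(i)}+O(\zeta).$$
Together with (7), this gives
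$$K_{k_Q(i)}\,|w_0-\theta_{k_Q(i)}|=K_{k_{Q'}(i)}\,|w_0-\theta_{k_{Q'}(i)}|+O(\zeta).$$
By (Z3), $k_Q=k_{Q'}$ when $\zeta$ is small. Hence every $k_Q$ is the identity.

Now (6) and (7) give $v^l_i=Z^{l-1}+O(\zeta)$ on $P_{l-2}$, with a constant that does not involve $C_1$. We may therefore fix $C_1$ first and then choose $\delta$. This closes the induction without any accumulation of error, and (8) holds for all $1\le l\le D$.

### Step 4: The dependence on $z$ passes through all layers

*Activation patterns.* We claim that, for all $x\in[0,1]$ and all $l$,
$$\operatorname{osc}v^l\le\sqrt\zeta\,(1+|v^l_1|).\tag{9}$$
For $l=1$ this follows from (b). Suppose it holds for $v=v^l$. By (8), the outer slopes of $w\mapsto F^l_1(w\mathbf 1)$ exceed 1 in absolute value, so
$$|F^l_1(v)|\ge|v_1|-O(1+\operatorname{osc}v).$$
Thus $1+\max_i|v_i|=O(1+|F^l_1(v)|)$. By (8) again, $\operatorname{osc}F^l(v)=O(\zeta)(1+|F^l_1(v)|)$, which proves (9).

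Suppose $v^l_i\le\theta_i$ and $v^l_j\ge\theta_j$ for some $i<j$. Then $|v^l_1|\le1+\operatorname{osc}v^l$ and $\operatorname{osc}v^l\ge\theta_j-\theta_i$, contradicting (9). So wherever no pre-activation vanishes, $v^l$ has the same activation pattern as $w\mathbf 1$ for $w$ in some interval $(\theta_k,\theta_{k+1})$. By (8), the Jacobian $J$ of $F^l$ at such a point satisfies
$$J_{ji}=O(1),\qquad J_{ji}-J_{j'i}=O(\zeta),\qquad\sum_iJ_{ji}=(-1)^km_k+O(\zeta).\tag{10}$$

*Tilts.* Work in the interior of a piece of level $D$, and let $a^l=\partial_xv^l$, so that $a^1=\mathbf 1$. Suppose $a^l_1\ne0$ and $|a^l_i/a^l_1-1|\le\sqrt\zeta$ for all $i$. Then no $u^l_i$ vanishes in the interior, since a zero would be a cut point. By (10), $a^{l+1}=Ja^l$ satisfies
$$a^{l+1}_j/a^l_1=\pm m_k+O(\sqrt\zeta),\qquad a^{l+1}_j/a^{l+1}_1=1+O(\zeta).$$
By induction, the supposition holds in every layer.

Define the *tilts* $\tau^l_i=\partial_zv^l_i/\partial_xv^l_i$, and put $\omega=\max_i|\tau^1_i|$. The number $\omega$ depends only on the first-layer weights, so it is the same at all good heights.

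We have $\tau^{l+1}=M\tau^l$, where $M_{ji}=J_{ji}a^l_i/a^{l+1}_j$. The rows of $M$ sum to 1, are bounded, and differ from each other by $O(\zeta)$. Hence
$$\tau^{l+1}_j=\tau^l_1+O(\operatorname{osc}\tau^l),\qquad\operatorname{osc}\tau^{l+1}=O(\zeta\operatorname{osc}\tau^l).$$
Summing a geometric series gives a constant $C_2\ge1$ such that
$$|\tau^l_i|\le C_2\,\omega\ \text{ for all }l\text{ and }i,\qquad\partial_zG/\partial_xG=\tau^2_1+O(\zeta\omega).\tag{11}$$

Choose $i$ with $|\tau^1_i|=\omega$, and consider the two pieces of level 1 that meet at the zero of $u^1_i$. The two values of $\partial_zv^2_1$ differ by $(K_i+O(\zeta))\omega$, while the two values of $|\partial_xv^2_1|$ sum to $K_i+O(\zeta)$. So $|\tau^2_1|\ge(1-O(\zeta))\omega$ on one of the two pieces. By (11), there is a piece $Q^*$ of level 1 such that, away from cut points,
$$|\partial_zG|\ge\tfrac\omega2|\partial_xG|\quad\text{on }Q^*.\tag{12}$$

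### Step 5: The tilt is smaller than most laps

Put $\Delta_I=|I|/(6C_2\omega)$, with $\Delta_I=\infty$ if $\omega=0$. Let $I$ be clean at a good height $z$, and let $x\in I$ satisfy $Z^D(x)\in[1/4,3/4]$. Then $x$ is at least $|I|/5$ from the ends of its piece.

Freeze the activation pattern at $(x,z)$. Each pre-activation becomes an affine function on the plane. It has no zero in the interior of the piece, and its tilt is at most $C_2\omega$ by (11). It therefore keeps its sign at $(x,z')$ whenever $|z'-z|\le\Delta_I$. By induction over the layers, the frozen network equals $G$ at those points. Thus
$$G(x,\cdot)\text{ is affine on }[z-\Delta_I,\,z+\Delta_I].\tag{13}$$

Let $\phi$ be the fraction of laps of level $D$ with $\Delta_I<1$. Corresponding laps inside different laps of level 1 have lengths within a factor of 2. So each lap of level 1 contains at least $\phi q^{D-1}$ laps with $\Delta_I<2$. At every good height, $Q^*$ follows a lap of level 1 with error $O(\delta)$. It therefore contains the clean pieces of at least $(\phi/q-O(\delta))q^D$ laps with $\Delta_I<2$.

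For such a pair $(I,z)$, put $z'=z+\Delta_I/12$ if $z\le1/6$, and $z'=z-\Delta_I/12$ otherwise. Then $z'\in[0,1/3]$. By (4), (12) and (13), each test point $x$ of $I$ satisfies
$$|G(x,z')-G(x,z)|\ge\frac\omega2\cdot\frac1{2|I|}\cdot\frac{\Delta_I}{12}=\frac1{288C_2}>2\delta\epsilon .$$
Since $(I,z)$ is matched, $(I,z')$ is not. For fixed $I$, the map $z\mapsto z'$ consists of two translations, so it reduces measure by at most a factor of 2. Consequently
$$\delta^2\ge\tfrac12(1-\delta)\big(\phi/q-O(\delta)\big),$$
and $\phi=O(\delta)$.

Finally, fix any good height. A fraction $1-O(\delta)\ge9/10$ of the laps are clean and have $\Delta_I\ge1$. For these laps, (13) is the assertion of the theorem. ∎

## E Proofs of the Regret Lower Bounds

Let $\delta$ be as in Theorem 3.3, and put $\eta=\delta^2/40$ and $f_0(s)=Z^D(x)-1/4$. For a large integer $A$, independent of $D$, set
$$n=AD^2,\qquad h=A^{-2}n^{-1/d_W},\qquad\epsilon=\epsilon_D=h^\beta,\qquad t^{2+\gamma}=\epsilon^2 .$$
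We take $A$ large enough that $h,\epsilon,t\le1/16$. Let $\rho_{\rm test}$ be the law of $(x_{I,j},z,s')$, where $I$, $j$, $z\in[0,1/3]$ and $s'$ are independent and uniform.

**Lemma E.1 (A Separated Test Set).** For large $A$, the support of $\rho_{\rm test}$ contains a nonempty set $\mathcal T$ of at most $n$ points, pairwise at least $h$ apart in the maximum norm, with the following property. If $f\in\mathcal F_D$ and $\rho_{\rm test}\{|f-f_0|>\delta\epsilon\}\ge\eta$, then $|f-f_0|>\delta\epsilon/3$ at no fewer than $\eta n/4$ points of $\mathcal T$.

*Proof.* Draw $n$ independent points from $\rho_{\rm test}$. By (1), $\log|\mathcal N_{\delta\epsilon/3}|\le CD^2\log A$. Consider a member $f'$ of this net for which $\{|f'-f_0|>2\delta\epsilon/3\}$ has probability at least $\eta$. By Chernoff's bound, this set contains at least $\eta n/2$ sample points, except with probability $e^{-\eta n/8}$. For large $A$, this holds for all such $f'$ at once with probability at least $1/2$. On that event, each $f$ in the statement has $|f-f_0|>\delta\epsilon/3$ at $\eta n/2$ or more sample points.

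Call a sample point *crowded* if another one lies at distance less than $h$. Let $l\le D$ be the largest integer with $2h\bar m^l\le\eta/32$. For large $A$ we have $l\ge0$. The lap of level $l$ containing a given sample point is uniform, and its reciprocal length has mean $\bar m^l$. So it is shorter than $2h$ with probability at most $\eta/32$.

If this lap has length at least $2h$, its neighbors have length at least $h$. An independent sample point then falls within distance $h$ with probability at most $Cq^{-l}h^{d-1}$. By (3) and the choice of $l$,
$$q^{-l}\le Ch^{1-W^{-2}}+q^{-D}.$$
Hence a given point is crowded with probability at most
$$\eta/32+Cnh^{d_W}+Cnq^{-D}h\le\eta/32+C/A\le\eta/16 .$$
With probability at least $3/4$, no more than $\eta n/4$ points are crowded. Choose a sample for which both events occur, and delete its crowded points. ∎

### E.1 Proof of Proposition 3.4

Let $\psi:\mathbb R^d\to[0,1]$ be smooth, supported in $(-1/2,1/2)^d$ and equal to 1 near the origin. Define
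$$f^*(s)=\tfrac14\chi_0(z)+t\chi_1(z)+\sum_{a\in\mathcal T}\big(f_0(a)-\tfrac14\big)\,\psi\Big(\frac{s-a}h\Big).$$
The bumps have disjoint supports inside $\{z<0.4\}$ and heights at most $2h^\beta$. So $|f^*|\le1$, and the Hölder norm of $f^*$ is bounded in terms of $\beta$ and $d$. On $\mathcal T$ we have $f^*=f_0\ge1/8$.

For each lap $I$ of level $D$, let $x_I\in I$ satisfy $Z^D(x_I)=1/4+t$. Let $\rho^z$ be the law of $(x_I,z,s')$ for uniform $I$ and $s'$. With $\mu=t^\gamma/6$, put
$$\rho_0=\big(1-(2+\kappa)\mu\big)\operatorname{Unif}(\mathcal T)+\mu\rho^{1/2}+\kappa\mu\rho^{3/4}+\mu\rho^{1}.$$
On the last three components, $f^*$ equals $t$, $-t$ and $t$, while $f_0=t$. Therefore
$$\rho_0\{|f^*|\le u\}\le(8u)^\gamma\ \text{ for all }u>0,\qquad\int(f_0-f^*)^2d\rho_0=\tfrac23\kappa\epsilon^2 .$$

Put $c_0=\eta\delta^2/500$, and suppose $f\in\mathcal F_D$ satisfies $\int(f-f^*)^2d\rho_0\le2c_0\epsilon^2$. Then $\rho_{\rm test}\{|f-f_0|>\delta\epsilon\}<\eta$, since otherwise Lemma E.1 would make this integral at least $\eta\delta^2\epsilon^2/72$.

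For fixed $s'$, the function $G=f(\cdot,\cdot,s')+1/4$ is a network of width $W$ and depth $D$. Averaged over $s'$, its probability of an unmatched pair is at most $4\eta=\delta^2/10$. So Theorem 3.3 applies for at least nine tenths of the values of $s'$. It follows that $f(x_I,\cdot,s')$ is affine on $[0,1]$ with probability at least $4/5$ over $(I,s')$.

By Chebyshev's inequality, the set $\{f<t/2\}$ has measure at most $48c_0\le1/10$ under each of $\rho^{1/2}$ and $\rho^1$. An affine function that is at least $t/2$ at heights $1/2$ and $1$ is also at least $t/2$ at height $3/4$. Hence
$$\rho^{3/4}\{f\ge t/2\}\ge\tfrac12 .\tag{14}$$

Now let $\rho$ be the $\xi$-smoothing of $\rho_0$. The class $\mathcal F_D$ is uniformly Lipschitz, and $f^*$ is locally constant near the support of $\rho_0$. For small $\xi$, smoothing therefore has three properties:

- it leaves the value of $f^*$ unchanged;
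- it changes the value of each $f\in\mathcal F_D$ by less than $t/2$;
- it changes each integrated squared error by less than $\min(c_0,\kappa/3)\,\epsilon^2$.

So the distribution lies in $\mathcal P_\alpha$, and $f_0$ gives part 1. Under the hypothesis of part 2, (14) yields
$$\mathcal E(f)\ge2t\cdot\frac{\kappa\mu}2=\frac\kappa6t^{1+\gamma}=\frac\kappa6\epsilon^{2/(2-\alpha)} .$$
For part 3, take $f(s)=|z-3/4|-1/8$. ∎

### E.2 Proofs of Theorem 3.5 and Corollary 3.6

Let $C\ge1$ be the constant in Lemma A.1, and apply Proposition 3.4 with $\kappa=c_0/(4C)$.

Suppose first that $D^2(\log N)/N\le\kappa\epsilon_D^2$. Lemma A.1 gives $\mathbb E\|\hat f-f^*\|^2\le c_0\epsilon_D^2/2$. So part 2 of the proposition applies to $\hat f$ with probability at least $1/2$, and
$$\mathcal R_{N,D}\ge\frac{\kappa}{12}\,\epsilon_D^{2/(2-\alpha)}.$$
In this case $D^2/N=O(\epsilon_D^2)$, so the theorem follows.

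Otherwise $D$ exceeds a fixed positive power of $N$ for large $N$, and Proposition 3.2 applies. Moreover,
$$\frac{D^2}{N\log^2N}\ge\frac c{\log^3N}\Big(D^{-4\beta/d_W}+\frac{D^2}N\Big).$$
This proves Theorem 3.5.

Part 1 of Corollary 3.6 follows by substituting the depth into Propositions 3.1 and 3.2. Part 2 follows from Theorem 3.5 and the inequality
$$D^{-4\beta/d_W}+D^2/N\ge N^{-2\beta/(d_W+2\beta)},$$
which holds for every $D$. Finally, $e(d')<e^*$ is equivalent to $(1-\alpha/2)d'>(1-\alpha)d$. This always holds for $d'=d$. Since $d\ge2$, it also holds for $d'=d_W$ when $\alpha\ge W^{-2}$. ∎
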